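\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}
\newcommand{\psihat}{\widehat\psi}
\newcommand{\etahat}{\widehat\eta}

\title{A Counting Proof of the Exact Data-Poisoning Audit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-poisoning audit asks how far an estimated treatment effect can be moved
by appending records from a finite catalog. Kim (2026) showed that, when the
nuisance fits are frozen and the source capacities are nested, one greedy scan
finds the worst append set of every size. We prove this theorem in full by a
single count. Pause the scan at any point. Inside the groups it has filled, no
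feasible set has more records than it does; outside them, it has rejected
nothing. The scan therefore never falls behind a feasible set. The proof uses
no exchange of records, induction, duality, or theorem about matroids.
\end{abstract}

\noindent\textbf{Keywords:} data poisoning; average treatment effect; greedy
algorithm; laminar family; counting argument.

\section{Introduction}\label{sec:introduction}

When several sources contribute to an observational study, one of them may be
able to shift the reported effect by submitting well-chosen records.
\citet{kim2026} measures this risk for the augmented
inverse-probability-weighted (AIPW) estimator. The adversary chooses records
from a finite catalog, subject to quotas on nested groups such as profiles,
contributors, and sites. The main theorem of that paper, its Theorem~1, solves
the adversary's problem when the fitted models are not updated. Go through the
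candidates from most to least damaging and take each one that the quotas
allow; for every $k$, the first $k$ taken form a worst attack of size $k$.

Kim's proof repairs an optimal attack, one record at a time, until it agrees
with the greedy one. Most of the work lies in choosing the record to remove
and checking that each repaired set respects the quotas. We avoid this work by
never modifying a set. Instead we show that, by the time the scan has seen $r$
members of any feasible set, it has accepted at least $r$ candidates.

A small example displays the whole argument. Seven candidates have gains
\[
(d_1,\ldots,d_7)=(9,8,6,5,4,2,-1).
\]
The profile $\{1,2\}$ has capacity one, and the sites $\{1,2,3,5\}$ and
$\{4,6,7\}$ each have capacity two. The scan accepts $1,3,4,6$. Take the rival
feasible set $\{2,4,5,7\}$, and pause the scan after the rival's third member,
candidate~5. The scan has filled the first site, so the rival cannot be ahead
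there. The full profile lies inside that site and needs no separate count.
No other group is full, so the rival's remaining examined member,
candidate~4, must have been accepted. Hence the scan has already made its
third choice, and that choice is at least as good as the rival's third. The
same reasoning applies at each rank, and $(9,6,5,2)$ dominates $(8,5,4,-1)$
term by term.

Section~\ref{sec:methods} states the theorem, Section~\ref{sec:results}
compares the proof with earlier ones, and Appendix~\ref{sec:proofs} gives it
in full.

\subsection{Relationship to existing work}

The theorem is due to \citet{kim2026}, and its combinatorial content is
classical. Sets obeying nested capacities are the independent sets of a
laminar matroid \citep{fife2017}; verifying this is a standard exercise
\citep[Exercise~5-7]{goemans2015}. Greedy selection is optimal in every
matroid \citep{rado1957,edmonds1971}, and the term-by-term form of this
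optimality is due to \citet{gale1968}. This two-step route is the closest
earlier argument and the simplest that we know. Related results concern
resource allocation under tree and polymatroid constraints
\citep{mjelde1983,federgruen1986} and selection under nested minimum
guarantees \citep{aygun2026}.

The ingredients of our proof are also familiar. Passing to the maximal full
members of a laminar family is a standard device, and it is one way to verify
the matroid axiom. Comparing a greedy set with a rival on initial segments of
the sorted list underlies the analysis of \citet{korte1978}, and
\citet[Section~4.1]{kleinberg2006} describe the general pattern as the greedy
algorithm staying ahead. Our contribution is the short route that results from
applying the laminar count to the paused scan itself. There the count yields
optimality immediately, and the second step of the matroid route disappears.

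\section{Methods}\label{sec:methods}

\subsection{Audited estimator}

We use the notation of \citet{kim2026}. A record $O=(X,A,Y)$ consists of
covariates, a binary treatment, and an outcome. Given a propensity function
$e$ and outcome regressions $\mu_0,\mu_1$, collected in $\eta$, the AIPW score
\citep{robins1994} is
\[
\varphi(O;\eta)
=\mu_1(X)-\mu_0(X)
+\frac{A\{Y-\mu_1(X)\}}{e(X)}
-\frac{(1-A)\{Y-\mu_0(X)\}}{1-e(X)}.
\]
A reference sample $O_1,\ldots,O_n$ supplies the fit $\etahat$ and the
estimate $\psihat=n^{-1}\sum_{i=1}^n\varphi(O_i;\etahat)$.

\subsection{Catalog, capacities, and the scan}

The catalog consists of candidates $z_1,\ldots,z_J$, which we identify with
their indices. The source groups form a family $\mathcal L$ of subsets of
$\{1,\ldots,J\}$ that is \emph{nested}, or laminar: if two groups meet, one
contains the other. Each group $L$ has a capacity $c_L\ge0$, and a set $I$ of
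candidates is \emph{feasible} if
\[
|I\cap L|\le c_L\quad\text{for all }L\in\mathcal L.
\]
We take capacities to be integers, since rounding them down leaves the
feasible sets unchanged. A group listed more than once keeps its smallest
capacity. A budget $m$ that exceeds the size of every feasible set is replaced
by the largest such size.

For a direction $s\in\{-1,+1\}$, the \emph{gain} of candidate $j$ is
\[
d_j(s)=s\{\varphi(z_j;\etahat)-\psihat\}.
\]
The \emph{scan} starts from the empty set and examines all candidates in
nonincreasing order of gain, with ties broken arbitrarily. It accepts a
candidate if the accepted set remains feasible and rejects it otherwise. We
write $\pi_{s,r}$ for the $r$th candidate accepted.

\subsection{Exact movement under a fixed pipeline}

If $\etahat$ is held fixed, appending a set $I$ of $k$ candidates changes the
estimate to
\[
\psihat^{\,I}_{\mathrm{fix}}
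=\frac{n\psihat+\sum_{j\in I}\varphi(z_j;\etahat)}{n+k}.
\]
Subtracting $\psihat$ and multiplying by $s$ gives the \emph{movement}
\begin{equation}\label{eq:movement}
s\{\psihat^{\,I}_{\mathrm{fix}}-\psihat\}
=\frac{1}{n+k}\sum_{j\in I}d_j(s).
\end{equation}

\begin{theorem}[{\citealp[Theorem~1]{kim2026}}]\label{thm:exact}
Let $s\in\{-1,+1\}$, and let $k$ be the size of some feasible set. Then the
scan accepts at least $k$ candidates, and $\{\pi_{s,1},\ldots,\pi_{s,k}\}$ has
the largest movement among feasible sets of size $k$, namely
\[
B^{\mathrm{fix}}_s(k)=\frac{1}{n+k}\sum_{r=1}^k d_{\pi_{s,r}}(s),
\qquad B^{\mathrm{fix}}_s(0)=0.
\]
The largest movement among feasible sets of size at most $m$ is
\[
A^{\mathrm{fix}}_s(m)=\max_{0\le k\le m}B^{\mathrm{fix}}_s(k),
\]
and it is attained by $\{\pi_{s,1},\ldots,\pi_{s,k}\}$ for any maximizing $k$.
\end{theorem}

The proof, in Appendix~\ref{sec:proof-exact}, establishes Gale's stronger
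conclusion: the $r$th accepted gain is at least the $r$th largest gain in any
feasible set. Negative gains, ties, zero capacities, and candidates outside
every group need no separate treatment.

\section{Results}\label{sec:results}

\subsection{One count replaces the exchange and matroid arguments}

Table~\ref{tab:comparison} lists what each route must prove when no step is
delegated to a citation.

\begin{table}[ht]
\centering
\small
\caption{Steps needed to obtain Theorem~\ref{thm:exact} from
\eqref{eq:movement}.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{0.2\textwidth}YY}
\toprule
Route & Use of nestedness & Further work to reach optimality\\
\midrule
Exchange \citep{kim2026}
& Choose a record to remove, in two cases; check the swap against every group,
in three cases
& Show by contradiction that the swap loses no gain; induct on the prefix
contained in an optimal set\\
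\addlinespace
Laminar matroid and greedy theorem
& Prove that any feasible set can be augmented from any larger one
& Suppose the scan is behind at some rank; augment its prefix; show that the
added record would have been accepted earlier; sum over ranks\\
\addlinespace
This paper
& Count inside and outside the full groups of the paused scan
& Sum over ranks\\
\bottomrule
\end{tabularx}
\end{table}

The matroid route is the more demanding comparison. Its shortest form known to
us uses the same count to refute a failure of augmentation. It then uses
augmentation, together with the feasibility of subsets, to refute a failure of
the scan. Both arguments by contradiction can be dropped. Every candidate that
the scan has rejected already lies in a group that the scan has filled, so the
count applies directly, and its conclusion is the inequality we want. The
whole theorem thus takes about as much work as checking the matroid axiom
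alone.

\subsection{Scope and limitations}

The proof treats the gains as arbitrary real numbers. It therefore also
justifies the scans that \citet{kim2026} applies to capped scores and to
total-influence scores. We do not revisit that paper's separate analytic
results on nuisance refitting.

Nestedness is used once, to make the maximal full groups disjoint, and it
cannot simply be omitted. With gains $(3,2,2)$ and groups $\{1,2\}$ and
$\{1,3\}$ of capacity one, the scan accepts only candidate~1, although
$\{2,3\}$ is feasible.

\section{Conclusion}

The fixed-pipeline audit is exact because the scan holds as many records as
the capacities permit in the groups it has filled, and holds every examined
record elsewhere. Adding these two counts compares it with all feasible
attacks at all budgets.

\begin{thebibliography}{99}

\bibitem[Ayg\"un and Turhan(2026)]{aygun2026}
O.~Ayg\"un and B.~Turhan.
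Affirmative action in India with hierarchical reservations.
arXiv:2602.09189, 2026.

\bibitem[Edmonds(1971)]{edmonds1971}
J.~Edmonds.
Matroids and the greedy algorithm.
\emph{Mathematical Programming}, 1:127--136, 1971.

\bibitem[Federgruen and Groenevelt(1986)]{federgruen1986}
A.~Federgruen and H.~Groenevelt.
The greedy procedure for resource allocation problems: necessary and
sufficient conditions for optimality.
\emph{Operations Research}, 34:909--918, 1986.

\bibitem[Fife and Oxley(2017)]{fife2017}
T.~Fife and J.~Oxley.
Laminar matroids.
\emph{European Journal of Combinatorics}, 62:206--216, 2017.

\bibitem[Gale(1968)]{gale1968}
D.~Gale.
Optimal assignments in an ordered set: an application of matroid theory.
\emph{Journal of Combinatorial Theory}, 4:176--180, 1968.

\bibitem[Goemans(2015)]{goemans2015}
M.~X. Goemans.
Matroid optimization.
Lecture notes for 18.433, Massachusetts Institute of Technology, 2015.

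\bibitem[Kim(2026)]{kim2026}
K.~Kim.
Data-poisoning audits for causal effect estimation.
arXiv:2607.19692, 2026.

\bibitem[Kleinberg and Tardos(2006)]{kleinberg2006}
J.~Kleinberg and \'E.~Tardos.
\emph{Algorithm Design}.
Addison-Wesley, 2006.

\bibitem[Korte and Hausmann(1978)]{korte1978}
B.~Korte and D.~Hausmann.
An analysis of the greedy heuristic for independence systems.
\emph{Annals of Discrete Mathematics}, 2:65--74, 1978.

\bibitem[Mjelde(1983)]{mjelde1983}
K.~M. Mjelde.
Resource allocation with tree constraints.
\emph{Operations Research}, 31:881--890, 1983.

\bibitem[Rado(1957)]{rado1957}
R.~Rado.
Note on independence functions.
\emph{Proceedings of the London Mathematical Society (3)}, 7:300--320, 1957.

\bibitem[Robins et~al.(1994)]{robins1994}
J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao.
Estimation of regression coefficients when some regressors are not always
observed.
\emph{Journal of the American Statistical Association}, 89:846--866, 1994.

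\end{thebibliography}

\appendix

\section{Proof of the Main Result}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:proof-exact}

\begin{proof}
Suppress $s$ and number the candidates in scan order, so that
$d_1\ge\cdots\ge d_J$. Let $I=\{i_1<\cdots<i_k\}$ be feasible, let
$1\le r\le k$, and put $S=\{i_1,\ldots,i_r\}$. Pause the scan just after it
has decided on $i_r$, and let $G$ be the set accepted so far. Call a group $L$
\emph{full} if $|G\cap L|=c_L$, and let $F$ be the union of the full groups.

By nestedness, $F$ is the disjoint union of the maximal full groups, and each
of these satisfies $|S\cap L|\le c_L=|G\cap L|$. Outside $F$ nothing has been
rejected, because a candidate is rejected only when one of its groups is at
capacity, and that group stays at capacity. All of $S$ has been examined, so
$S\setminus F\subseteq G\setminus F$. Therefore
\[
r=|S\cap F|+|S\setminus F|\le|G\cap F|+|G\setminus F|=|G|.
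\]
Thus $\pi_r$ exists and $\pi_r\le i_r$, which gives $d_{\pi_r}\ge d_{i_r}$.

Summing over $r$ and using \eqref{eq:movement} shows that the feasible set
$\{\pi_1,\ldots,\pi_k\}$, whose movement is $B^{\mathrm{fix}}(k)$, does at
least as well as $I$. Maximizing over $0\le k\le m$ gives the last assertion.
\end{proof}

\end{document}
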